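# Exact semi-definite super-replication: two dates but not three

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kahalé showed that the optimal super-replication of a forward start option by finitely many calls is a semi-definite program, with no discretization of the stock price. We determine how many dates such formulations can handle in general, for one stock with values in $[0,\infty)$, zero interest rates and continuous piecewise linear payoffs. With two dates, the set of super-replicating portfolios always has a semi-definite representation. With three dates it may have none, of any size, even if the hedging instruments are seven calls with the same maturity. The closed set of arbitrage-free prices of an explicit family of calls and forward start calls on three dates has none either. Finally, for every arithmetic Asian call with at least five fixings, we give a finite family of calls whose sub-replicating portfolios have no semi-definite representation. These results concern exact formulations and use no complexity assumption.

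Keywords: Robust replication, semi-definite programming, forward start options, Asian options, spectrahedral shadows.

## 1 Introduction

A model-free bound on the price of a derivative is the value of a convex program with infinitely many constraints. It is useful to know when this program can be rewritten as a finite one. Kahalé (2012) calculates such bounds for many derivatives by a cutting plane method, in most cases after restricting the stock price to a grid. For a forward start option hedged with calls, his Theorem 6.1 replaces both the cutting planes and the grid by a single semi-definite program. This raises three questions:

1. For how many dates does an exact semi-definite formulation always exist?
2. Does one exist when all the options are calls or forward start calls?
3. Does one exist for other standard derivatives hedged with calls, such as Asian options?

Exact formulations are known in several cases. The arbitrage-free prices of calls with any number of maturities are described by linear inequalities (Davis and Hobson 2007). Single-asset, single-date bounds in terms of moments are semi-definite programs (Bertsimas and Popescu 2002). The latter paper also proves NP-hardness when the number of assets varies, which does not rule out large formulations. Hierarchies of semi-definite relaxations are studied in (Henrion et al. 2021). Bounds for forward start and Asian options are given in (Hobson and Neuberger 2012) and (Albrecher, Mayer and Schoutens 2008). Outside finance, Scheiderer (2018) found the first convex semialgebraic sets with no semi-definite representation. Later examples include separable quantum states (Fawzi 2019) and copositive cones (Bodirsky, Kummer and Thom 2022, Nishijima 2026). We know of no published result of this kind for piecewise linear payoffs, where the martingale condition is the only source of curvature.

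This paper shows that, for piecewise linear payoffs on one stock, the answer to the first question is exactly two. This remains so if only calls are used for hedging. The answer to the second question is negative with three dates. The answer to the third is negative for the sub-replication of an Asian call with five or more fixings.

We use Scheiderer's criterion, by which a semi-definite representation yields sums of squares from a fixed finite-dimensional space. He obtains a contradiction by rescaling around a generic point. Bodirsky, Kummer and Thom work instead with fractional powers of all the variables. We combine the two ideas by rescaling around a generic point of an *edge* of the domain, so that one variable has integer exponents and the others have fractional ones. This gives an obstruction small enough to fit in three dates.

Section 2 gives the definitions and section 3 treats two dates. Section 4 constructs cones with no semi-definite representation, and section 5 finds them in option markets. Section 6 concludes.

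## 2 Preliminaries

### 2.1 The modelling framework

We follow (Kahalé 2012). Interest rates are zero, $S_0>0$ is known, and the path $S=(S_1,\dots,S_m)$ ranges over $[0,\infty)^m$. Let $\mathbb P$ be the set of finite-support probabilities under which $S_0,\dots,S_m$ is a martingale. The derivative $\psi$ and the hedging instruments $\phi=(\phi_1,\dots,\phi_l)$ are continuous piecewise linear functions of $S$ with finitely many pieces. Their expectations are thus bounded over $\mathbb P$.

By (Kahalé 2012, Section 3.1), the portfolios of $\phi$ and bonds that super-replicate $\psi$ with dynamic trading, up to an arbitrarily small constant, form the set
$$V=\{(\beta,\gamma):E_P(\psi)\le\beta^TE_P(\phi)+\gamma\text{ for }P\in\mathbb P\}.$$
If $\phi$ trades at $\pi$, the super-replicating price is $\pi_{\sup}(\pi)=\inf_{(\beta,\gamma)\in V}\beta^T\pi+\gamma$. Sub-replication of $\psi$ is super-replication of $-\psi$.

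Let $H=\{(\pi,t):t\le\pi_{\sup}(\pi)\}$. By separation,
$$H=\text{closure of }\{(E_P(\phi),t):P\in\mathbb P,\ t\le E_P(\psi)\}.\tag{2.1}$$
The projection of $H$ on $\pi$ is the closure $M$ of $\{E_P(\phi):P\in\mathbb P\}$. We call $M$ the *closed set of arbitrage-free prices*.

**Remark 2.1.** Suppose a martingale gives the same price to the calls struck at $K$ with maturities $i<j$. Equality in Jensen's inequality shows that, almost surely, $S_i\ge K$ implies $S_{i+1},\dots,S_j\ge K$, and $S_i\le K$ implies $S_{i+1},\dots,S_j\le K$.

### 2.2 Semi-definite programming

**Definition 2.1.** *A set is representable if it is an affine image of the set of positive semi-definite matrices in an affine space of real symmetric matrices.*

The size of the matrices is arbitrary. Representability is preserved by affine images, affine preimages and finite intersections. It is also preserved by duality: the affine functions that are nonnegative on a representable set form a representable set. See (Scheiderer 2018) and the references therein.

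By duality, $V$ is representable if and only if $H$ is. Both are representable if, for all $\pi$,
$$\pi_{\sup}(\pi)=\inf_{w\in\Sigma}\ a_0(w)+\sum_j\pi_ja_j(w),\tag{2.2}$$
where $\Sigma$ is representable and the $a_j$ are affine. The program in (Kahalé 2012, Theorem 6.1) has this form.

**Remark 2.2.** If $\phi$ consists of calls, it is enough that Eq. 2.2 hold on the relative interior of $M$. Indeed, $M$ is then a polytope (Davis and Hobson 2007), and a closed concave function is determined by its values on the relative interior of its domain. So $H$ is the intersection of $M\times\mathbb R$ with the hypograph of the right-hand side.

## 3 Super-replication over two dates

The argument of (Kahalé 2012, Section 6) extends to all piecewise linear payoffs.

**Theorem 3.1.** *If $m=2$, then $V$ is representable using linear constraints and $2\times2$ semi-definite constraints.*

*Proof.* Let $\chi(x,y)=\gamma+b(x-S_0)+\beta^T\phi(x,y)-\psi(x,y)$. By backward induction (Kahalé 2012, Proposition 3.1), and since $S_0>0$, we have $(\beta,\gamma)\in V$ if and only if there is a $b$ such that the convex envelope of $\chi(x,\cdot)$ is nonnegative at $x$ for every $x\ge0$. Equivalently,
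$$(y'-x)\chi(x,y)+(x-y)\chi(x,y')\ge0\quad\text{for }0\le y\le x\le y'.\tag{3.1}$$
Take the lines bounding the pieces of $\phi$ and $\psi$, together with $y=0$ and $y=x$. Cut the $x$-axis wherever two of them meet. Over each resulting closed interval, the non-vertical lines in the quadrant are ordered affine functions $y_j(x)$. The function $\chi$ is affine between consecutive lines, and above the last one, where it has slope $\sigma$ in $y$.

The left-hand side of Eq. 3.1 is affine in each of $y$ and $y'$ between breakpoints. So Eq. 3.1 amounts to
$$(y_k-x)\chi(x,y_j)+(x-y_j)\chi(x,y_k)\ge0,\qquad\chi(x,y_j)+(x-y_j)\sigma\ge0$$
for $y_j\le x\le y_k$. Each condition says that a polynomial of degree at most 2, with coefficients affine in $(\beta,\gamma,b)$, is nonnegative on an interval. By (Kahalé 2012, Proposition 6.1), it can be written with one linear and one $2\times2$ semi-definite constraint. □

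## 4 Cones with no semi-definite representation

### 4.1 Rescaling along an edge

A *fractional polynomial* is a finite real linear combination of monomials $X^jY^\mu Z^\nu$, where $j$ is a nonnegative integer and $\mu,\nu$ are rational. It is a function of $X\in\mathbb R$ and $Y,Z>0$.

**Proposition 4.1.** *Let $I$ be an open interval and $q$ a positive integer. Let $C$ be a representable set of nonnegative functions in a finite-dimensional space of semialgebraic functions on $I\times(0,1/2)^2$. There is an integer $N>q$ such that the following holds for all but finitely many $x_0\in I$. If the $F_\epsilon$ are positive multiples of elements of $C$ and*
$$F_\epsilon(x_0+\epsilon X,\epsilon^NY,\epsilon^qZ)\to G(X,Y,Z)$$
*pointwise as $\epsilon\downarrow0$, then $G$ is a sum of squares of fractional polynomials.*

*Proof.* See Appendix A. □

**Proposition 4.2.** *Neither of the following is a sum of squares of fractional polynomials:*
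$$G_1=(1+X-Z)^2+ZX^2+Y^2-2XY,\qquad G_2=X^4+(X-Z)^2+\tfrac12(Z^3-X^3).$$

*Proof.* See Appendix B. □

The polynomial $G_2$ has the separable plus quadratic form studied, for ordinary sums of squares, in (Ahmadi, Dibek and Hall 2021).

### 4.2 Two constructions

Let $L_1$ be the nine-dimensional space of functions
$$F(x,u,v)=a(x)+b(x)u+c\,\frac{xu^2}{2-u}+d(x)v+e\,\frac{x^2v^2}{1-v},\qquad4e=a_2+2d_2.\tag{4.1}$$
Here $c,e$ are constants, $b$ is affine, and $a,d$ are polynomials of degree at most 2 whose coefficients of $x^2$ are $a_2,d_2$. Let $C_1$ be the cone of elements of $L_1$ that are nonnegative on $[2,3]\times[0,1/2]^2$. It contains $F^*=xu^2/(2-u)$.

**Theorem 4.1.** *Let $C\subseteq C_1$ contain a positive multiple of every element of $C_1$ in some neighbourhood of $F^*$. Then $C$ is not representable.*

*Proof.* Suppose it is, and take $N$ and $x_0$ from Proposition 4.1 with $q=2$. Set
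$$X=\frac{x-x_0}{\epsilon},\quad Y=\frac u{\epsilon^N},\quad Z=\frac{x_0^2v}{2\epsilon^2},\quad r=\frac x{x_0},\quad\kappa=1+\frac{2\epsilon}{x_0}-\frac{\epsilon^2}{x_0^2},$$
$$F_\epsilon=(1+X)^2-2(1+X)rZ+\frac{r^2Z^2}{1-v}+\kappa ZX^2+\frac{2rY^2}{2-u}-2XY.$$
This function has the form 4.1, with
$$a_2=\frac1{\epsilon^2},\qquad d_2=\frac{x_0^2}{2\epsilon^4}-\frac1{2\epsilon^2},\qquad e=\frac{x_0^2}{4\epsilon^4},\qquad c=\frac2{x_0\epsilon^{2N}}.$$
For small $\epsilon$ we have $\kappa\ge1$, and so
$$F_\epsilon\ge(1+X-rZ)^2+ZX^2+(rY^2-2XY).$$
If $X\le0$, all three terms are nonnegative. If $X>0$, then $r>1$ and the third term is at least $-X^2/r$. The first term is then at least $X^2$ when $rZ\le1$, and the second is at least $X^2/r$ when $rZ\ge1$. Hence $F_\epsilon\in C_1$.

Since $N\ge3$, we have $F_\epsilon/c\to F^*$. So $F_\epsilon$ is a positive multiple of an element of $C$ for small $\epsilon$. For fixed $(X,Y,Z)$, $F_\epsilon\to G_1$. The constant factor in $Z$ does not affect being a sum of squares, so Propositions 4.1 and 4.2 give a contradiction. □

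**Theorem 4.2.** *Let $L$ be a finite-dimensional space of rational functions of $(x,v)$, and let $f,g$ be rational functions, all without poles on $[0,1]^2$. Assume the following:*

1. *Every polynomial in $x$ of degree at most 4 is the restriction to $v=0$ of an element of $L$.*
2. *$L$ contains $vf$, $v^2f$, $v^3f$ and $vg$.*
3. *$f>0$ on $[0,1]^2$, and $g/f$ is not constant on $v=0$.*

*Then the cone of elements of $L$ that are nonnegative on $[0,1]^2$ is not representable.*

*Proof.* See Appendix C. □

## 5 Examples

The first two examples have $m=3$ and $S_0=1$, and share their first two steps. Given a compact interval $I\subset(1,\infty)$, let
$$D=\{(x,y):x\in I,\ x/3\le y\le x/2\},\qquad U=\{(x,y):x\in I,\ 2x\le y\le3x\}.$$

**Proposition 5.1.** *Let $p$ and $p'$ be continuous functions on $D$ and $U$. The payoff $p1_D+p'1_U$ has nonnegative expectation for every martingale with $(S_1,S_2)\in\{0\}\cup D\cup U$ if and only if*
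$$F=x\left(\frac{p(x,y)}{x-y}+\frac{p'(x,y')}{y'-x}\right)\ge0\quad\text{for }(x,y)\in D,\ (x,y')\in U.\tag{5.1}$$
*It is enough to test martingales with finite support.*

*Proof.* Let $S_1=x$ with probability $1/x$ and $S_1=0$ otherwise, and let the stock move from $x$ to $y$ or $y'$. The expectation is then a positive multiple of $F$. Conversely, assume Eq. 5.1. Let $\xi(x)=\min_{y'}p'(x,y')/(y'-x)$ and $\xi(0)=0$. The payoff is at least $\xi(S_1)(S_2-S_1)$, which has mean zero. □

**Proposition 5.2.** *Let $I=[2,3]$, $u=(x-2y)/(x-y)$ and $v=(y'-2x)/(y'-x)$. The map $(p,p')\mapsto F$ sends*
$$\operatorname{span}\{1,x,y,y/x,y^2/x\}\times\operatorname{span}\{1,x,y,xy,y^2\}\tag{5.2}$$
*onto $L_1$. Its kernel is spanned by $(y-x,y-x)$, and it sends $((x-2y)^2/x,0)$ to $F^*$. Eq. 5.1 holds if and only if $F\in C_1$.*

*Proof.* Both $u$ and $v$ range over $[0,1/2]$. Put $t=x/(x-y)=2-u$. The first five functions are sent to
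$$t,\quad xt,\quad x(t-1),\quad t-1,\quad x(t-1)^2/t,$$
which have the same span as $1,u,x,xu,F^*$. Since $x/(y'-x)=1-v$, the last five are sent to
$$1-v,\quad x(1-v),\quad x(2-v),\quad x^2(2-v),\quad x^2\Big(4+\frac{v^2}{1-v}\Big).$$
Together they span $L_1$, so the kernel has dimension one. The other claims follow by substitution. □

### 5.1 Forward start options

**Theorem 5.1.** *Let $m=3$ and $S_0=1$. Suppose $\phi$ includes*

- *the calls $(S_i-K)^+$ for $1\le i\le3$ and $K\in\{1,2,3,4,5,9\}$;*
- *the forward start calls $(S_j-kS_i)^+$ for $1\le i<j\le3$ and $k\in\{\frac13,\frac12,1,\frac43,2,3\}$.*

*Then $M$ is not representable. Hence $V$ is not representable for any $\psi$.*

*Proof.* Consider the conditions
$$S_1\in\{0\}\cup[2,3],\qquad S_3\in[0,4]\cup\{9\},$$
$$S_2/S_1\in[\tfrac13,\tfrac12]\cup[2,3],\qquad S_3/S_1\in\{0,\tfrac12\}\cup[\tfrac43,\infty),$$
where the last two apply when $S_1>0$. For each of these four sets, choose a nonnegative piecewise linear function $h$ that vanishes exactly on the set and has its kinks at listed strikes. The corresponding payoff $h(S_i)$ or $S_1h(S_j/S_1)$ is a portfolio of bonds, stock and components of $\phi$. Its price is therefore affine in $\pi$.

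Let $M_0$ be the section of $M$ on which these four prices vanish, and on which the calls with maturities 2 and 3 have equal prices at strike 2 and at strike 4.

Let $\pi\in M_0$ and $E_{P_n}(\phi)\to\pi$, with $P_n\in\mathbb P$. Then $E_{P_n}(S_i-9)^+\le E_{P_n}(S_3-9)^+\to0$. By uniform integrability, a subsequence converges weakly to a martingale law $Q$ with $E_Q(\phi)=\pi$. The four conditions hold $Q$-almost surely. By Remark 2.1, almost every path is of one of three types, with $I=[2,3]$:

- $S_1=S_2=S_3=0$;
- $(S_1,S_2)\in D$ and $S_3\in\{0,S_1/2\}$;
- $(S_1,S_2)\in U$ and $S_3\in\{4,9\}$.

Conversely, every finite-support martingale on $\{0\}\cup D\cup U$ extends to such paths, and then gives a point of $M_0$.

The last step has two outcomes, so its probabilities are determined. Given $(S_1,S_2)=(x,y)$, the conditional expectations are as follows.

| Payoff | on $D$ | on $U$ |
|---|---|---|
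| $\min(S_1,1)$ | $1$ | $1$ |
| $(S_2-2)^+-(S_2-4)^+$ | $0$ | $2$ |
| $S_1$ | $x$ | $x$ |
| $S_2$ | $y$ | $y$ |
| $(S_2-S_1)^+$ | $0$ | $y-x$ |
| $(S_2-2S_1)^+$ | $0$ | $y-2x$ |
| $\min(S_3,1)$ | $2y/x$ | $1$ |
| $(S_3-2S_1)^+$ | $0$ | $(y-4)(9-2x)/5$ |
| $(S_2-3S_3)^+$ | $y-2y^2/x$ | $0$ |
| $(S_3-S_2)^+$ | $y-2y^2/x$ | $(y-4)(9-y)/5$ |

These ten payoffs are portfolios of bonds, stock and components of $\phi$, and they vanish on the zero path. Their conditional expectations form a basis of the space 5.2. By Propositions 5.1 and 5.2, a combination of them has nonnegative price throughout $M_0$ if and only if its function $F$ is in $C_1$.

If $M$ were representable, then so would be $M_0$, the cone of these combinations, and its image $C_1$. This contradicts Theorem 4.1. □

### 5.2 Hedging with calls of a single maturity

In the previous example the obstruction lies in the hedging instruments. We now move it to $\psi$.

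**Theorem 5.2.** *Let $m=3$ and $S_0=1$, and let $\phi$ consist of the calls with maturity 3 and strikes $1,3,5,7,8,14,23$. There is a continuous piecewise linear $\psi$ for which $V$ is not representable.*

*Proof.* Take $I=[8,9]$ and write $w=12-x$. Let $\Omega_0$ consist of the zero path and the paths $(x,y,z)$ with
$$(x,y)\in D,\ z\in\{\tfrac y2,\tfrac{x+y}2\}\qquad\text{or}\qquad(x,y)\in U,\ z\in\{\tfrac y2,\tfrac y2+5w\}.$$
This is a finite union of polytopes. Set
$$\psi=-(S_1-S_2)^+-A\operatorname{dist}(S,\Omega_0),$$
where the distance is in the maximum norm and $A$ will be chosen below.

Identify $(\beta,\gamma)$ with $\chi=\gamma S_3+\beta^T\phi$. As $E_P(S_3)=1$, the set $V$ consists of the $\chi$ with $E_P(\chi-\psi)\ge0$ for all $P\in\mathbb P$.

The four values of $z$ lie in $[1,3]$, $[5,7]$, $[8,14]$ and $[23,\infty)$ respectively. On these intervals, $\chi$ can be any four affine functions. The probability of the upper value of $z$ is $y/x$ on $D$ and $y/(10w)$ on $U$. So, on $\Omega_0$, the conditional expectation $(p,p')$ of $\chi-\psi$ given $(S_1,S_2)$ ranges over
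$$\big(x-y+\operatorname{span}\{1,y,y/x,y^2/x\}\big)\times\operatorname{span}\{1,y,y/w,y^2/w\}.\tag{5.3}$$

Put $\hat x=x/w\in[2,3]$ and $\hat y=y/w$. Note that $12/w=1+\hat x$ and $12/x=1+1/\hat x$. Hence division by $w$ maps
$$\operatorname{span}\{1,x,y,y/x,y^2/x\}\times\operatorname{span}\{1,x,y,y/w,y^2/w\}$$
bijectively onto the space 5.2 in the variables $(\hat x,\hat y)$. It leaves the two fractions in Eq. 5.1 unchanged. Proposition 5.2 thus assigns an $F\in L_1$ to each pair $(p,p')$.

Let $\lambda(F)$ be the coefficient of $x$ in $p$ minus its coefficient in $p'$. This is a well-defined linear form on $L_1$, because it vanishes on $(y-x,y-x)$. The image of 5.3 is the hyperplane $\lambda=1$. The function $F^*$ comes from $((x-2y)^2/x,0)$, so $\lambda(F^*)=1$. We have obtained an affine bijection $\chi\mapsto F$ onto this hyperplane. By Proposition 5.1, it sends $V$ into $C_1$.

Conversely, fix a norm on $L_1$, and let $F\in C_1$ satisfy $\lambda(F)=1$ and $\|F-F^*\|\le1$. On $\Omega_0$, the corresponding $\chi$ satisfies
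$$\chi+(S_1-S_2)^+-\xi(S_1)(S_2-S_1)-\xi'(S_1,S_2)(S_3-S_2)\ge0.\tag{5.4}$$
Here $\xi$ is as in Proposition 5.1, and $\xi'$ is the slope of the chord of $\chi$ between the two values of $z$, with $\xi'(0,0)=0$.

The functions $\xi$ and $\xi'$ are bounded and Lipschitz, uniformly in such $F$. Extend them to all prices with the same bounds. Since $\Omega_0$ is bounded, the left-hand side of Eq. 5.4 differs between any $S$ and any $S'\in\Omega_0$ by at most $A\|S-S'\|_\infty$, for some $A$ independent of $F$. With this $A$, the payoff $\chi-\psi$ dominates a trading gain on every path, and so $\chi\in V$.

The image of $V$ therefore satisfies the assumption of Theorem 4.1. □

### 5.3 Asian options

**Theorem 5.3.** *Let $m\ge5$, $S_0>0$ and $K>0$. There is a finite family of calls, with maturities in $\{1,\dots,m\}$, such that if $\phi$ includes this family, the set of portfolios that sub-replicate*
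$$\Big(\frac{S_1+\dots+S_m}m-K\Big)^+$$
*is not representable.*

*Proof.* Setting the positions in additional instruments to zero gives a section of this set, so it is enough to treat one family. Let $n=m-1$ and $\ell=100m$. Choose the monetary unit so that $mK=n\ell+\ell/2$.

Let $\mathcal Q$ be the weak closure of $\mathbb P$, which is compact because $E_P(S_i)=S_0$. Under any $Q\in\mathcal Q$, the process $\min(S_i,2\ell)$ is a supermartingale, so 0 is absorbing. Moreover, $\mathcal Q$ contains every finite-support nonnegative supermartingale started at $S_0$. Indeed, the missing mean at each node can be supplied by a vanishing probability of jumping to a large value and staying there.

By put-call parity and Eq. 2.1, an invertible affine map turns $H$ into
$$H'=\{(E_Q(\phi'),t):Q\in\mathcal Q,\ t\ge E_Q(\psi')\},$$
where $\phi'$ consists of the corresponding puts and $\psi'$ is the Asian put. Suppose $H'$ is representable.

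*A section of $H'$.* Write $e_i=S_i-\ell$. For $z\in\{-30,-10,10,30\}$, let $k_z$ equal $2,3,2,3$ respectively, and let $b_z=20\operatorname{sgn}(z)+(n-2)z$. We impose three groups of conditions.

(a) Almost surely, each $S_i$ is either zero or satisfies its condition below:
$$e_1\in[0,1],\qquad e_2\in[-20,-19]\cup\{20\},\qquad e_i\in\{\pm10,\pm30\}\ \ (3\le i<n),$$
$$e_n\in\bigcup_z\big(z+([-k_z-2,-k_z]\cup\{k_z\})\big),\qquad\tfrac\ell2-S_m\in\bigcup_z\big(b_z+(\{-k_z\}\cup[k_z,k_z+2])\big).$$

(b) The puts struck at $2\ell$ have equal prices at dates 1 and $n$. Those struck at $\ell$ have equal prices at dates 2 and $n$. Those struck at each of $\ell\pm20$ have equal prices at dates 3 and $n$.

(c) $t=K\,Q(S_1=0)$ and $\sum_iE_Q(S_i)=mK\,Q(S_1>0)$.

Each condition in (a) says that a bounded nonnegative piecewise linear function of one $S_i$ has mean zero. Given (a), we have $S_i=\min(S_i,2\ell)$ and $1_{S_1>0}=\min(S_1,1)$. So all the conditions are affine equations in $t$ and finitely many put prices. We take the corresponding calls as our family, and call the section $H_0$.

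*The paths.* On $\{S_1=0\}$ the Asian put pays $K$. By (c), it pays nothing on $\{S_1>0\}$, and then $\sum_iS_i=mK$ there. On this event no price is zero, since otherwise $S_m=0$ and $\sum_iS_i\le n(\ell+35)<mK$. Hence $\ell/2-S_m=e_1+\dots+e_n$.

By (b), $S_1,\dots,S_n$ is a martingale. By Remark 2.1, $e_3=\dots=e_{n-1}=z$, where $z$ has the sign of $e_2$, and $e_n$ lies in the part of its range indexed by $z$.

Write $e_1=v$. If $e_2=20$, let $a=v$. Otherwise write $e_2=x-20$ and let $a=v+x$. In both cases $a\in[0,2]$ and
$$\ell/2-S_m=b_z+a+(e_n-z).$$
The numbers $b_z$ are at least 40 apart and $k_z\ge2$. So the last condition in (a) leaves two possibilities:

- $e_n=z+k_z$ and $\ell/2-S_m=b_z+k_z+a$;
- $e_n=z-k_z-a$ and $\ell/2-S_m=b_z-k_z$.

The first has conditional probability $(k_z+a)/(2k_z+a)$.

Conversely, fix $(x,v)\in[0,1]^2$. Let $S_1=\ell+v$ with a small positive probability and $S_1=0$ otherwise, and continue as just described, as a martingale up to date $n$. Since $0<S_m\le50m+35n\le S_n$ on the nonzero paths, this is a supermartingale. It gives a point of $H_0$.

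*The cone.* Consider the portfolios of bonds and puts of maturity $m$ that pay 0 at $S_m=0$ and are affine on each of the eight other components of the range of $S_m$. They can pay any affine function of $a$ in the first case above and any constant in the second, independently for each $z$. Their value at date $n-1$ is thus $q_z(a)/(2k_z+a)$, where $q_z$ is an arbitrary polynomial of degree at most 2. At date 2, their value is
$$p(x,v)=\frac{(10-x)\,q_{-30}(x+v)}{20(4+x+v)}+\frac{(10+x)\,q_{-10}(x+v)}{20(6+x+v)}\quad\text{if }e_2<0,$$
$$p'(v)=\frac{q_{10}(v)}{2(4+v)}+\frac{q_{30}(v)}{2(6+v)}=\frac{R(v)}{(4+v)(6+v)}\quad\text{if }e_2=20,$$
where $R$ is an arbitrary polynomial of degree at most 3. By the martingale condition at the second step, the price is $E_Q(F(x,v)1_{0<S_2<\ell})$, where
$$F=p+R(v)f,\qquad f=\frac{20+v-x}{(20-v)(4+v)(6+v)}.$$
So the price is nonnegative throughout $H_0$ if and only if $F\ge0$ on $[0,1]^2$. By duality, the nonnegative functions $F$ of this form make up a representable cone.

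We now check the assumptions of Theorem 4.2, after multiplying all functions by $(4+x)(6+x)$. The polynomials $(10-x)(6+x)$ and $(10+x)(4+x)$ are coprime, so $(4+x)(6+x)p(x,0)$ ranges over all polynomials of degree at most 4. Taking $p=0$ gives $vf$, $v^2f$ and $v^3f$. Taking $R=0$, with the values $a+10$ at $z=-30$ and $a-10$ at $z=-10$, gives $F=v$, so we may take $g=1$. Finally, $f$ is positive and $f(x,0)$ is not constant. Theorem 4.2 gives a contradiction. □

## 6 Conclusion

For piecewise linear payoffs on one stock, an exact semi-definite formulation always exists with two dates and can fail to exist with three. The semi-definite method of (Kahalé 2012, Section 6) is thus optimal in the number of dates it covers in general. It also cannot be extended to the sub-replication, by arbitrary families of calls, of Asian calls with five or more fixings. By Remark 2.2, Theorems 5.2 and 5.3 exclude even programs of the form 2.2 that are exact only in the relative interior of the arbitrage-free prices.

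These results do not exclude approximate formulations, programs whose data depend nonlinearly on the prices, or efficient algorithms of other kinds. We have not settled the sub-replication of Asian calls with three or four fixings, their super-replication beyond two fixings, or the case of a plain cliquet hedged with calls.

## A Proof of Proposition 4.1

We use standard facts on semialgebraic functions (Bochnak, Coste and Roy 1998).

*Sums of squares.* This step is due to Scheiderer (2018), and we give it in the form of (Fawzi 2019); see also (Gouveia, Parrilo and Thomas 2013). Write $C=\{F_A:A\in\mathcal A,\ A\succeq0\}$, where $\mathcal A$ is an affine space and $A\mapsto F_A$ is affine. After restricting to the span of the ranges of the feasible matrices, we may assume that one of them is positive definite.

Fix a point $\zeta=(x,u,v)$. By semi-definite duality, there are $B\succeq0$ and $b\ge0$ such that $F_A(\zeta)=\operatorname{tr}(AB)+b$ for all $A\in\mathcal A$. We can choose $B$ and $b$ as semialgebraic functions of $\zeta$. Let $W$ be the span of $\sqrt b$ and the entries of $B^{1/2}$. Every positive multiple of an element of $C$ is then a sum of squares of elements of $W$.

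*Expansions.* There is a nonzero polynomial $\Delta(\zeta)$ such that, where $\Delta\ne0$, each generator $h$ of $W$ is continuous and is a root of a square-free polynomial with coefficients in $\mathbb R[\zeta]$. We take $\Delta$ divisible by the leading coefficients $c_h$ and the discriminants of these polynomials.

Substitute $u=\tau v^k$, with $k\ge1$ large. Then $\Delta$ becomes
$$\tau^iv^j\big(\Delta_0(x)+\text{terms divisible by }\tau\text{ or }v\big),\qquad\Delta_0\ne0.$$
Let $x_0\in I$ satisfy $\Delta_0(x_0)\ne0$. Near $(x,\tau,v)=(x_0,0,0)$, every divisor of $\Delta$ is a monomial in $\tau,v$ times a nonvanishing function.

We use the Abhyankar–Jung theorem (see Parusiński and Rond 2012). It states that if a monic polynomial has coefficients holomorphic near this point, and its discriminant is a monomial in $\tau,v$ times a nonvanishing function, then its roots are convergent power series in $x-x_0$, $\tau^{1/d}$ and $v^{1/d}$, for some integer $d$.

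The function $c_hh$ is a root of such a monic polynomial. On a small box with $\tau,v>0$, the roots are distinct and $c_hh$ is continuous, so it equals one of these series. Hence, on this box, each element of $W$ is such a series with real coefficients, divided by a monomial in $\tau,v$.

*The limit.* Let $N=qk+1$. The rescaling in the proposition is
$$x-x_0=\epsilon X,\qquad\tau=\epsilon YZ^{-k},\qquad v=\epsilon^qZ.$$
Give $x-x_0,\tau,v$ the weights $1,1,q$. Choose a basis $h_1,\dots,h_s$ of the restriction of $W$ to the box, adapted to the filtration by weight. The parts of lowest weight of the $h_i$ are then linearly independent.

Rescale each $h_i$ and divide it by its leading power of $\epsilon$. The resulting vector $\mathbf h_\epsilon(X,Y,Z)$ converges pointwise to a vector $\mathbf h_0$ of linearly independent fractional polynomials. The rescaled $F_\epsilon$ equals $\mathbf h_\epsilon^TT_\epsilon\mathbf h_\epsilon$ for some $T_\epsilon\succeq0$.

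Evaluate this identity at $s$ points where the values of $\mathbf h_0$ are linearly independent. As $F_\epsilon$ converges at these points, $T_\epsilon$ is bounded. Any limit point $T\succeq0$ gives $G=\mathbf h_0^TT\mathbf h_0$. □

## B Proof of Proposition 4.2

If $G=|g|^2$ for a vector $g$ of fractional polynomials, the exponents of $g$ lie in half the convex hull of the exponents of $G$ (Reznick 1978). Indeed, twice any vertex of the convex hull of the exponents of $g$ has a positive coefficient in $G$. We use this fact repeatedly.

Suppose $G_1=|g|^2$. Then $g=pX+r$, where $p$ and $r$ do not depend on $X$ and
$$|p|^2=1+Z,\qquad p^Tr=1-Z-Y,\qquad|r|^2=(1-Z)^2+Y^2.$$
So $p$ depends only on $Z$, and the monomials $Y^\mu Z^\nu$ of $r$ satisfy $\mu,\nu\ge0$ and $\mu+\nu\le1$. The coefficient of $Y$ in $r$ is a constant unit vector $e$, and $p^Te=-1$. Hence $|p+e|^2=Z$, which gives $p=-e+Z^{1/2}e'$ for a constant unit vector $e'$ orthogonal to $e$. Let $h=r^Te'$. Then
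$$-r^Te=1-Z-Y-Z^{1/2}h,\tag{B.1}$$
so the monomials of $h$ have total degree at most $1/2$.

At $X=-1$, we have $G_1=Z+Z^2+2Y+Y^2$ and $g^Te'=h-Z^{1/2}$. So the monomials of $h$ also have total degree at least $1/2$, and $h$ is homogeneous.

At $Z=1$, we have $|r|^2=Y^2$, so $r=Ye$ and $h=0$. By homogeneity, $h$ vanishes identically. Eq. B.1 now gives $(1-Z-Y)^2\le|r|^2$, that is, $Y(1-Z)\ge0$. This fails for $Z>1$.

Suppose next that $G_2=|g|^2$, and set $Y=1$. Then $g=g_2X^2+g_1X+g_0$, where $g_2$ is constant, the exponents of $Z$ in $g_1$ lie in $[0,3/4]$, and those in $g_0$ lie in $[1,3/2]$.

On $X=Z$ we have $G_2=Z^4$, so $g$ is a constant vector times $Z^2$ there. As the exponents of $Zg_1+g_0$ are below 2, it follows that $g_0=-Zg_1$. The coefficient of $X$ in $|g|^2$ is therefore
$$2g_1^Tg_0=-2|g_0|^2/Z=-2Z-Z^2,$$
whereas in $G_2$ it is $-2Z$. □

## C Proof of Theorem 4.2

We first note that $G_2\ge0$ when $Z\ge0$. This is clear if $X\le Z$. If $X>Z$, then $X^3-Z^3\le3X^2(X-Z)$, while $X^4+(X-Z)^2\ge2X^2(X-Z)$.

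Suppose the cone is representable. Apply Proposition 4.1 with $q=5$, viewing the functions as independent of $u$. Choose $x_0$ so that, in addition, $\partial_x(g/f)(x_0,0)\ne0$. After scaling $f$ and replacing $g$ by a linear combination of $f$ and $g$, we may assume
$$f(x_0,0)=1,\qquad g(x_0,0)=0,\qquad\partial_xg(x_0,0)=1.$$
Let $\Lambda$ be a linear map that sends each polynomial in $x$ of degree at most 4 to an element of $L$ extending it. With $X=(x-x_0)/\epsilon$ and $Z=v/\epsilon^5$, define
$$F_\epsilon=\Lambda\big(X^4-\tfrac12X^3+X^2\big)+\big(Z^2+\tfrac12Z^3\big)f-2Zg/\epsilon\ \in L.$$
Uniformly on $[0,1]^2$, the first term differs from its argument by $O(v\epsilon^{-4})=O(\epsilon Z)$. Moreover,
$$g/\epsilon=X+O(\epsilon X^2+\epsilon^4Z)\qquad\text{and}\qquad g/\epsilon=O(|X|+Z).$$
Thus $F_\epsilon\to G_2$ uniformly on bounded sets of $(X,Z)$ with $Z\ge0$. Also, for positive constants $c,c'$ independent of $\epsilon$,
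$$F_\epsilon\ge X^4+cZ^3-c'(1+|X|^3+Z^2).$$
The right-hand side is positive outside a fixed bounded set. Hence $F_\epsilon\ge-\delta_\epsilon$ on $[0,1]^2$, where $0\le\delta_\epsilon\to0$.

For a large constant $A$, the element $\Lambda(1)+Avf$ of $L$ is at least 1 on $[0,1]^2$. Adding $\delta_\epsilon$ times this element to $F_\epsilon$ gives nonnegative functions with the same rescaled limit $G_2$. This contradicts Propositions 4.1 and 4.2. □

## References

Ahmadi, A. A., Dibek, C. and Hall, G. (2021). Sums of separable and quadratic polynomials, arXiv:2105.04766.

Albrecher, H., Mayer, P. A. and Schoutens, W. (2008). General lower bounds for arithmetic Asian option prices, *Applied Mathematical Finance* **15**(2): 123–149.

Bertsimas, D. and Popescu, I. (2002). On the relation between option and stock prices: a convex optimization approach, *Operations Research* **50**(2): 358–374.

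Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*, Springer, Berlin.

Bodirsky, M., Kummer, M. and Thom, A. (2022). Spectrahedral shadows and completely positive maps on real closed fields, arXiv:2206.06312.

Davis, M. H. A. and Hobson, D. G. (2007). The range of traded option prices, *Math. Finance* **17**(1): 1–14.

Fawzi, H. (2019). The set of separable states has no finite semidefinite representation except in dimension 3×2, arXiv:1905.02575.

Gouveia, J., Parrilo, P. A. and Thomas, R. R. (2013). Lifts of convex sets and cone factorizations, *Mathematics of Operations Research* **38**(2): 248–264.

Henrion, D., Kirschner, F., de Klerk, E., Korda, M., Lasserre, J.-B. and Magron, V. (2021). Revisiting semidefinite programming approaches to options pricing: complexity and computational perspectives, arXiv:2111.07701.

Hobson, D. and Neuberger, A. (2012). Robust bounds for forward start options, *Math. Finance* **22**(1): 31–56.

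Kahalé, N. (2012). Super-replication of financial derivatives via convex programming. Version of November 12, 2012, whose numbering we follow. Published in *Management Science* (2017), doi:10.1287/mnsc.2017.2786.

Nishijima, M. (2026). Copositive and completely positive cones over symmetric cones of rank at least 5, arXiv:2602.23725.

Parusiński, A. and Rond, G. (2012). The Abhyankar–Jung theorem, *Journal of Algebra* **365**: 29–41.

Reznick, B. (1978). Extremal PSD forms with few terms, *Duke Mathematical Journal* **45**(2): 363–374.

Scheiderer, C. (2018). Spectrahedral shadows, *SIAM Journal on Applied Algebra and Geometry* **2**(1): 26–44.
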